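# Accuracy of k-swap Stable Generalizations over a Finite Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a largest common generalization of two unordered goals under injective renamings is NP-hard. Yernaux and Vanhoof proposed to settle for a *$k$-swap stable* generalization, one that cannot be enlarged by giving up at most $k$ of its atoms. We determine when this abstraction is accurate for goals over a finite vocabulary. On a class closed under subgoals and disjoint unions, its worst-case relative error tends to zero as $k$ grows if and only if the class is hyperfinite. We then find the rate of convergence. Suppose that goals use $s$ binary predicates, that each variable occurs in at most $d$ atoms, and that the dataflow graphs range over a proper minor-closed class containing all paths. For $s$ and $d$ above absolute constants, $d$ fixed and $k\ge s$, the error is $\Theta(1/\log_s k)$ if the class has bounded treewidth and $\Theta(1/\sqrt{\log_s k})$ otherwise. Under the Exponential Time Hypothesis, no algorithm avoids the resulting doubly exponential dependence on the accuracy. The upper bounds also hold for most specific generalizations, for dataflow optimization under renamings, and for injective substitutions that abstract only non-ground terms.

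## 1 Motivation and Objectives

To anti-unify two goals is to look for a third goal that shows what they have in common. When goals are sets of atoms and their dataflow must be kept, this means renaming the variables of one goal injectively so that as many atoms as possible land in the other. For example, $\{p(X,Y),q(Y,Z)\}$ and $\{p(A,B),q(B,C),p(D,E)\}$ share two atoms. An algorithm that begins by pairing $p(X,Y)$ with $p(D,E)$ finds only one, unless it is prepared to undo that choice.

Yernaux and Vanhoof studied this problem with clone detection in mind [18, 19]; see [3] for the wider field. They proved it NP-hard and introduced $k$-swap stability, which allows up to $k$ choices to be undone at a time. They showed that a stable generalization can be found in polynomial time for fixed $k$, and their experiments reached at least 90% of the optimum. They gave no guarantee on its size. It was therefore unknown whether a fixed $k$ remains adequate as goals grow, how large $k$ must be, and whether another method could do much better. We answer these questions in the worst case.

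For graphs, the problem is Maximum Common Edge Subgraph [10]. Rautenbach and Werner [16] approximate it within an additive $\varepsilon n$ on forests. Dey et al. [5] give an approximation scheme for common star forests of bounded-degree planar graphs. For strings over arbitrary alphabets, Dudek, Gawrychowski and Ostropolski-Nalewaja [6] reach ratio $2+\varepsilon$ by local search after a greedy phase. We borrow from Newman and Sohler [14] and from [16] the idea of comparing two structures by cutting them into small pieces and counting pieces of each type. Here this idea is used only in the analysis, since $k$-swap search computes no decomposition.

Local search is usually shown to be an approximation scheme by applying separators to an exchange graph between a local and a global optimum [4, 13]. For planar exchange graphs the error is $O(1/\sqrt k)$, which is tight [9]. That method is unavailable here, because the exchange graph can be an expander even when both goals consist of chains. We instead exchange a random sample of pieces and repair the result by reconnecting pieces of equal type. The sample must outnumber the types, so a swap of size $k$ only handles pieces of size about $\log k$. Our lower bounds show that this loss is real.

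The paper is organized as follows. All results assume a finite vocabulary, which Section 2 defines. In Section 3 we bound the error of every stable solution in terms of the *profile* $\eta(K)$, the fraction of atoms that must be deleted to leave components of at most $K$ atoms. For classes closed under subgoals and disjoint unions, we deduce that the error vanishes exactly when the profile does. The upper bound also covers the relation $\sqsubseteq^\iota$, which was left as future work in [19], provided that ground terms are not abstracted. In Section 4 we prove matching lower bounds for minor-closed classes and for goals laid out along any bounded-degree graph class of polynomial profile. These require sufficiently large constant allowances of predicates, of occurrences and, in the second case, of variables per vertex. In Section 5 we show, under the Exponential Time Hypothesis (ETH), that on the same classes every algorithm has a doubly exponential dependence on the accuracy. The central inequality is proved in the text, and the other proofs are in the appendices.

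## 2 Preliminaries

A *goal* is a finite set of atoms. We assume that every atom contains a variable; ground atoms common to both inputs can be set aside beforehand. Two goals are *variants* if they differ by a bijective renaming. The input goals $G_1$ and $G_2$ share no variable. The *components* of a goal are those of the graph in which atoms are adjacent when they share a variable.

The *skeleton* of an atom is obtained by replacing each variable occurrence with a placeholder. A *vocabulary* is a set of $s\ge2$ skeletons, each having at most $r$ symbol occurrences, predicate and placeholders included. A *class* is a set of goals over one vocabulary that contains a nonempty goal and is closed under subsets and variants.

As in [19], $\Phi(t_1,t_2)$ is a fresh variable standing for a pair of terms. We only use it for non-ground terms. The *projection* $\theta_i$ is the substitution sending $\Phi(t_1,t_2)$ to $t_i$.

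**Definition 1.** A *solution* for $G_1,G_2$ is a goal $G$ over the variables $\Phi(t_1,t_2)$ such that $A\mapsto A\theta_i$ maps $G$ one-to-one into $G_i$, for $i=1,2$. It is a *$\preceq$-solution* if both projections send its variables to variables. It is a *$\sqsubseteq^\iota$-solution* if both projections are injective on its variables. It is a *$\preceq^\iota$-solution* if both conditions hold.

Thus each input atom is used at most once, as in the algorithms of [19]. The $\preceq^\iota$-solutions are the injective common generalizations of that paper, together with their pairings. We write $|\tau(G)|$ for the number of non-variable symbol occurrences in $G$.

**Definition 2.** We consider five maximization problems.

| Problem | Feasible solutions | Value $\mathrm{val}(G)$ |
|---|---|---|
| Largest generalization | $\preceq^\iota$ or $\sqsubseteq^\iota$ | $\lvert G\rvert$ |
| Most specific generalization | $\preceq^\iota$ or $\sqsubseteq^\iota$ | $\lvert\tau(G)\rvert$ |
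| Dataflow optimization | $\preceq$ | $r\lvert G\rvert-\lvert\mathrm{vars}(G)\rvert$ |

The largest generalization problem for $\preceq^\iota$ is denoted LCG.

In all five problems, subsets of feasible solutions are feasible, and the value has the following properties.

- **(V1)** $\mathrm{val}(\emptyset)=0$, and adding an atom raises the value by at least $1$ and at most $r$.
- **(V2)** Variants have equal values, and the value is additive over variable-disjoint unions.
- **(V3)** Identifying variables without merging atoms does not lower the value.

**Definition 3.** A feasible solution $G$ is *$k$-swap stable* if no feasible $G'$ has $\mathrm{val}(G')>\mathrm{val}(G)$ and $|G\setminus G'|\le k$. Its *error* is $1-\mathrm{val}(G)/\mathrm{opt}$, or $0$ if $\mathrm{opt}=0$. For a problem and a class, $\mathrm{err}_k$ is the supremum of the errors of all $k$-swap stable solutions for all pairs of goals in the class.

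For LCG this is the stability notion of [18, 19]. By (V1), an improving $G'$ can be trimmed to have at most $rk+1$ atoms outside $G$. For fixed $r$, repeated exhaustive search therefore finds a stable solution in time $n^{O(k)}$, where $n=|G_1|+|G_2|$.

**Example 4.** For the two goals of Section 1, $\{p(\Phi(X,D),\Phi(Y,E))\}$ is a $0$-swap stable solution of LCG with error $1/2$. It is not $1$-swap stable.

The next definition adapts Elek's notion of hyperfiniteness [7] to goals.

**Definition 5.** The *profile* $\eta(K)$ of a class, for $K\ge 1$, is the least number such that every goal $G$ of the class can be reduced to components of at most $K$ atoms by deleting at most $\eta(K)|G|$ atoms. Put $\eta(\infty)=\lim_{K\to\infty}\eta(K)$. The class is *hyperfinite* if $\eta(\infty)=0$. The profile $\eta_{\mathcal H}$ of a graph class $\mathcal H$ is defined likewise, with edges in place of atoms.

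**Example 6.** Subsets of chains $\{p(X_0,X_1),p(X_1,X_2),\dots\}$ have profile $\Theta(1/K)$. If a variable occurs in $m$ atoms, those atoms form a subgoal showing that $\eta(K)\ge1-K/m$. Hence $\eta(K)\le1/2$ implies that every variable occurs in at most $2K$ atoms.

## 3 Stability and Accuracy

Fix one of the five problems and a class with profile $\eta$. Let $T(K)$ be the number, up to variants, of nonempty connected feasible solutions with at most $K$ atoms for goals of the class.

**Theorem 7.** *For all integers $k,K\ge1$,*
$$\mathrm{err}_k\le 12r^2\,\eta(K)+3r\sqrt{K\,T(K)}\;k^{-1/4}.$$

**Proof.** Let $G$ be $k$-swap stable with error $e$, and let $G^*$ be optimal. Put $N=\mathrm{val}(G^*)$, $\eta=\eta(K)$ and $T=T(K)\ge1$. By (V1), $|G|,|G^*|\le N$. If $N\le k$, stability makes $G$ optimal. Assume therefore that $N>k$.

*Cutting.* The subgoal $U_i=G\theta_i\cup G^*\theta_i$ has at most $2N$ atoms. Delete from it a set $D_i$ of at most $2\eta N$ atoms so that the remaining components have at most $K$ atoms. Partition $\mathrm{vars}(U_i)$ into *blocks*: the variable sets of these components, and singletons for the remaining variables.

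Call an atom $A$ of $G$ or $G^*$ *cut* if $A\theta_1\in D_1$ or $A\theta_2\in D_2$. Each of the two solutions has at most $4\eta N$ cut atoms. The components formed by the uncut atoms of $G$ are the *old fragments*, and those formed by the uncut atoms of $G^*$ are the *new fragments*. The *$i$-th side* $F\theta_i$ of a fragment $F$ is connected and avoids $D_i$. Its variables therefore lie in a single block $B_i(F)$, and $|F|\le K$.

The *type* of a fragment is its class of variants. There are at most $T$ types. Write $v_\kappa$ for the value of type $\kappa$. Let $a$ and $b$ be the total values of the old and the new fragments. Then
$$a,b\le N,\qquad b-a\ge(e-4r\eta)N. \tag{1}$$
The old fragments with a side in a given block have total value at most $rK$, and so do the new ones.

*A random swap.* Select each block independently with probability $p=\sqrt k/N$. Call an atom or term *marked* if it contains a variable of a selected block. Remove from $G$ every atom that has a marked projection; the other atoms *survive*. Each atom is removed with probability at most $2rp$, so the number $R$ of removed atoms satisfies
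$$\mathbb E R\le2r\sqrt k. \tag{2}$$

An old fragment is removed entirely if one of its two blocks is selected, and survives entirely otherwise. In the first case, each of its variables $\Phi(t_1,t_2)$ has $t_1$ or $t_2$ marked, since these terms are non-ground. Hence a removed old fragment shares no variable with any surviving atom.

Say that the $i$-th side of $F$ is *offered* in either of two cases:

- $F$ is new and $B_i(F)$ is selected;
- $F$ is old, $B_i(F)$ is not selected, and the other block of $F$ is selected.

Let $X_\kappa$ and $Y_\kappa$ count the offered first and second sides of type $\kappa$. Match $\min(X_\kappa,Y_\kappa)$ of the former with as many of the latter. Suppose that the first side of $F$ is matched with the second side of $F'$. Choose a bijective renaming $\sigma$ with $F\sigma=F'$, and replace each variable $V$ of $F$ by $\Phi(V\theta_1,V\sigma\theta_2)$. The resulting goal has projections $F\theta_1$ and $F'\theta_2$. Let $G'$ be the union of all these goals and the surviving atoms.

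*Feasibility.* Fix $i$, and consider the atoms and terms to which $\theta_i$ sends the atoms and variables of $G'$. Those coming from new offered sides are marked. Those coming from old offered sides or from surviving atoms are unmarked. So the two groups do not collide. The first group comes from variable-disjoint parts of $G^*$, and the second from variable-disjoint parts of $G$. Consequently $\theta_i$ is one-to-one on the atoms of $G'$, and it is injective on the variables of $G'$ whenever it is so for $G$ and $G^*$. If $G$ and $G^*$ are $\preceq$-solutions, so is $G'$. Thus $G'$ is feasible, and $|G\setminus G'|\le R$.

*Expected gain.* Let $W$ be the total value of the removed old fragments, and $R_c$ the number of removed cut atoms. By (V1)–(V3),
$$\mathrm{val}(G')-\mathrm{val}(G)\ \ge\ \Gamma:=\sum_\kappa v_\kappa\min(X_\kappa,Y_\kappa)-W-rR_c .$$
Both $\sum_\kappa v_\kappa X_\kappa$ and $\sum_\kappa v_\kappa Y_\kappa$ have expectation $pb+p(1-p)a$. Also $\mathbb EW=(2p-p^2)a$ and $\mathbb ER_c\le8rp\eta N$. Using $\min(x,y)=(x+y-|x-y|)/2$, we obtain
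$$\mathbb E\Gamma\ge p(b-a)-8r^2p\eta N-\tfrac12\sum_\kappa v_\kappa\,\mathbb E|X_\kappa-Y_\kappa|. \tag{3}$$

Let $\xi_B$ indicate that block $B$ is selected. A new fragment $F$ of type $\kappa$ contributes $\xi_{B_1(F)}-\xi_{B_2(F)}$ to $X_\kappa-Y_\kappa$, and an old one contributes the opposite of this expression. Thus $X_\kappa-Y_\kappa$ has mean zero and variance at most $p\sum_B(b_{B\kappa}-a_{B\kappa})^2$. Here $a_{B\kappa}$ and $b_{B\kappa}$ count the old and the new fragments of type $\kappa$ with a side in $B$. Since $v_\kappa|b_{B\kappa}-a_{B\kappa}|\le rK$,
$$\sum_\kappa v_\kappa^2\,\mathrm{Var}(X_\kappa-Y_\kappa)\le prK\cdot2(a+b)\le4rK\sqrt k .$$
By Cauchy–Schwarz, the last quantity subtracted in (3) is at most $\sqrt{rKT}\,k^{1/4}$. With (1), this gives
$$\mathbb E\Gamma\ge\sqrt k\,(e-12r^2\eta)-\sqrt{rKT}\,k^{1/4}. \tag{4}$$

*Stability.* Whenever $R\le k$, stability gives $\Gamma\le0$. In every case $\Gamma\le Z$, where $Z$ is the total value of the new fragments whose first block is selected. Indeed, $\sum_\kappa v_\kappa X_\kappa\le Z+W$. Each block contributes at most $rK$ to $Z$, so
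$$\mathbb EZ^2\le(pb)^2+prKb\le2rKk.$$
By (2), $\Pr(R>k)\le2r/\sqrt k$. Hence
$$\mathbb E\Gamma\le\mathbb E[Z\,\mathbf 1_{R>k}]\le\sqrt{\mathbb EZ^2\,\Pr(R>k)}\le2r\sqrt K\,k^{1/4}.$$
Comparing this with (4) and dividing by $\sqrt k$ proves the theorem. ∎

To apply the theorem, we need to count types.

**Lemma 8.** *We always have $T(K)\le K\,(s(2rK)^r)^K$. If $\eta(K)\le c_0K^{-\alpha}$ for all $K$, with $\alpha>0$, then $T(K)\le(Cs)^K$, where $C$ depends only on $r,c_0,\alpha$.*

**Corollary 9.** *The following hold for each of the five problems.*

1. *There is $c>0$, depending only on the vocabulary, such that for all large $k$,*
$$\mathrm{err}_k\le12r^2\,\eta\!\left(\frac{c\log k}{\log\log k}\right)+3rk^{-1/8}.$$
*In particular, $k$-swap search is a polynomial-time approximation scheme on every hyperfinite class.*
2. *If $\eta(K)\le c_0K^{-\alpha}$ with $\alpha>0$, then $\mathrm{err}_k=O((\log_sk)^{-\alpha})$ for $k\ge s$. The constant depends only on $r,c_0,\alpha$.*

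For dataflow optimization, the guarantee carries over to the number of variables, whose minimization was shown NP-hard in [19].

**Corollary 10.** *Suppose that each variable occurs in at most $d$ atoms. A $k$-swap stable solution for dataflow optimization has maximum cardinality among the $\preceq$-solutions. Its number of variables is at most $1+rd\cdot\mathrm{err}_k$ times the minimum over all $\preceq$-solutions of that cardinality.*

For LCG, hyperfiniteness is also necessary.

**Theorem 11.** *For LCG on a class closed under variable-disjoint unions, $\mathrm{err}_k\ge\eta(k+1)$. Consequently*
$$\eta(\infty)\le\lim_{k\to\infty}\mathrm{err}_k\le12r^2\,\eta(\infty),$$
*and $\mathrm{err}_k$ tends to zero if and only if the class is hyperfinite.*

## 4 The Rate of Convergence

From now on the problem is LCG. Theorem 11 evaluates the profile near $k$, while Corollary 9 evaluates it near $\log k$. We show that the second scale is the right one. The *dataflow graph* of a goal has the variables as vertices, two being adjacent when they occur in a common atom.

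**Definition 12.** Let $\mathcal H$ be a subgraph-closed class of graphs. The class $\mathcal C(\mathcal H,w,d,s)$ consists of the goals over $s$ binary predicates, with variables as arguments, that satisfy two conditions:

- every variable occurs in at most $d$ atoms;
- the variables can be placed on the vertices of a graph in $\mathcal H$, at most $w$ per vertex, so that the arguments of each atom lie on equal or adjacent vertices.

One may think of $\mathcal H$ as a class of control-flow graphs, with $w$ variables at each program point. For $w=1$, the second condition says that the dataflow graph is in $\mathcal H$.

**Theorem 13.** *Let $\mathcal H$ have maximum degree at most $\Delta$ and be closed under subgraphs and disjoint unions. There are constants $d_0,s_0,c,C>0$, depending only on $\Delta$, such that for $w\ge3$, $d\ge d_0$ and $s_0\le s\le k$, the class $\mathcal C(\mathcal H,w,d,s)$ satisfies*
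$$\mathrm{err}_k\ge c\,\eta_{\mathcal H}(C\log_sk).$$
*If moreover $\eta_{\mathcal H}(K)=\Theta(K^{-\alpha})$ with $\alpha>0$, then $\mathrm{err}_k=\Theta((\log_sk)^{-\alpha})$, with constants independent of $s$ and $k$.*

For minor-closed classes, one variable per vertex is enough.

**Theorem 14.** *There are absolute constants $d_0,s_0$ with the following property. Let $\mathcal H$ be a proper minor-closed class containing all paths, and let $w\ge1$, $d\ge d_0$ and $s_0\le s\le k$. On $\mathcal C(\mathcal H,w,d,s)$,*
$$\mathrm{err}_k=\begin{cases}\Theta(1/\log_sk)&\text{if $\mathcal H$ has bounded treewidth,}\\ \Theta(1/\sqrt{\log_sk})&\text{otherwise,}\end{cases}$$
*with constants independent of $s$ and $k$.*

The lower bounds use the fact that about $\log_sk$ connected atoms can spell a name chosen among polynomially many in $k$. A piece carrying a name can only be matched where that name appears, unless it is first cut into smaller pieces. We begin with graphs in which such cutting is expensive.

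**Definition 15.** An *$L$-frame*, for an integer $L\ge1$, consists of a graph $H=H_0$, three vertex-disjoint subgraphs $H_1,H_2,H_3$, and $t\ge1$ disjoint *links*. Each link consists of one vertex from each of $H_1,H_2,H_3$. For every $i\in\{0,1,2,3\}$ and $D\subseteq E(H_i)$, all but at most $5|D|$ links must be *intact*, meaning that their vertices in $H_i$ lie in a single component of $H_i-D$ with more than $L$ vertices. The *strength* of the frame is $t/|E(H)|$.

Taking $D=\emptyset$ shows that no link vertex is isolated. In particular, the strength is at most $1$.

**Lemma 16.** *For every integer $L\ge1$ there are $L$-frames of the following forms.*

1. *A path with $O(L)$ vertices and strength $\Omega(1/L)$.*
2. *A rectangular grid with $O(L)$ vertices and strength $\Omega(1/\sqrt L)$.*
3. *For $\mathcal H$ as in Theorem 13 and any $M$ with $\eta_{\mathcal H}(M)<\eta_{\mathcal H}(\Delta L)/2$, a frame with at most $3(M+1)$ vertices, degree at most $\Delta+2$ and strength $\Omega_\Delta(\eta_{\mathcal H}(\Delta L))$. It can be placed on a graph of $\mathcal H$ with three vertices per vertex.*

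Frames allow goals to simulate the following packing problem.

**Definition 17.** A *placement system* consists of *items* and *slots*. Each item has a *kind* in $\{0,1,2,3\}$, and each slot *admits* at most five items. A *placement* puts some of the items into slots that admit them, so that any two items in the same slot have distinct nonzero kinds. It is *total* if it places every item.

Fix a system and an $L$-frame of degree at most $\Lambda$. Orient the edges of the frame, and take a proper edge coloring $\chi$ with $2\Lambda$ colors. For an item $u$ of kind $i$, write $H_u=H_i$. A *code* assigns a number $\lambda(u,e)\in\{1,\dots,q\}$ to each item $u$ and each $e\in E(H_u)$. It defines two goals, whose variables are pairs. For each item $u$ and each edge $e$ of $H_u$, oriented from $x$ to $y$:

- $G_1^\lambda$ contains the atom $p_{\chi(e),\lambda(u,e)}((u,x),(u,y))$;
- $G_2^\lambda$ contains the atom $p_{\chi(e),\lambda(u,e)}((P,x),(P,y))$ for every slot $P$ admitting $u$.

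A total placement $\beta$ gives an injective renaming $(u,x)\mapsto(\beta(u),x)$ that maps all of $G_1^\lambda$ into $G_2^\lambda$. For a suitable code there is a robust converse.

**Lemma 18.** *Suppose that there are at most $\nu$ pairs $(u,x)$ and at most $\nu$ pairs $(P,x)$, that $q\ge(5\Lambda^2)^4$, and that $q^L>\nu^8$. Then some code has the following property. If an injective partial renaming $\rho$ maps all but $\ell$ atoms of $G_1^\lambda$ into $G_2^\lambda$, there are placements $\beta_1,\dots,\beta_t$, one per link, such that:*

1. *the numbers of items that they leave unplaced sum to at most $5\ell$;*
2. *if $\beta_j(u)=P$, then $\rho(u,z)=(P,z)$ for each vertex $z$ of link $j$ in $H_u$;*
3. *an item all of whose atoms are mapped into $G_2^\lambda$ is placed by every $\beta_j$.*

*For fixed $\Lambda,q$ and $L=O(\log\nu)$, such a code can be computed in polynomial time.*

Applied to a system built from an expander, this lemma produces a stable solution that is far from optimal.

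**Proposition 19.** *For each $\Lambda\ge4$ there are $d_0,s_0,c>0$ with the following property. Let $s_0\le s\le k$ and $L=\lceil49\log_sk\rceil$. Let $H$ be an $L$-frame of strength $\mu$, with degree at most $\Lambda$ and at most $3(k+2)$ vertices. Then some pair of goals has a $k$-swap stable solution with error at least $c\mu$. These goals use at most $s$ binary predicates, each variable occurs in at most $d_0$ atoms, and the dataflow graphs are subgraphs of disjoint unions of copies of $H$.*

## 5 The Cost of Accuracy

Fix a class $\mathcal C(\mathcal H,w,d,s)$ to which Theorem 13 applies with $\eta_{\mathcal H}(K)=\Theta(K^{-\alpha})$, or to which Theorem 14 applies. In the second case, put $\alpha=1$ for bounded treewidth and $\alpha=1/2$ otherwise. Swap search reaches error $\varepsilon$ with $k=2^{O(\varepsilon^{-1/\alpha})}$, and hence in time
$$n^{2^{O(\varepsilon^{-1/\alpha})}}.$$

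The lower bounds of Section 4 concern the worst stable solution, so they leave room for a better choice of swaps or for a different algorithm. We now show that the top exponent cannot be improved by either. The statement is in the spirit of Marx's lower bounds for approximation schemes [12]. Recall that ETH excludes an algorithm for 3-SAT running in time $2^{o(f)}$ on formulas with $f$ clauses [8].

**Theorem 20.** *Assume ETH. For each of the classes just described, no algorithm that takes $\varepsilon$ and two goals of the class solves LCG with error at most $\varepsilon$ in time $n^{2^{o(\varepsilon^{-1/\alpha})}}$.*

This also excludes time $2^{2^{o(\varepsilon^{-1/\alpha})}}n^{O(1)}$. In the planar case the predicates can be replaced by gadgets, which gives a result about ordinary graphs.

**Corollary 21.** *For each fixed $\Delta$, Maximum Common Edge Subgraph on unlabeled planar graphs of degree at most $\Delta$ can be solved with error at most $\varepsilon$ in time $n^{2^{O(1/\varepsilon^2)}}$. For $\Delta\ge20$, time $n^{2^{o(1/\varepsilon^2)}}$ is impossible under ETH.*

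## 6 Conclusions and Future Work

Over a finite vocabulary, and for classes closed under subgoals and disjoint unions, $k$-swap stability approximates the largest common generalization arbitrarily well exactly on the hyperfinite classes. For the polynomial-profile and minor-closed classes of Section 4, its error is, up to constant factors, the cost of cutting goals into pieces of size $\log_sk$. Under ETH, the resulting doubly exponential dependence on the accuracy belongs to the problem itself.

These are worst-case results with large constants. They do not account for the good performance observed with very small $k$ in [18], which calls for an average-case analysis. We also leave open whether Theorem 13 holds with $w=1$, whether our upper bounds are tight for the other four problems, and how to treat the abstraction of ground terms under $\sqsubseteq^\iota$.

## A Proof of Lemma 8

The skeleton of an atom in a solution is determined by a skeleton of the vocabulary and a set of abstracted positions. This gives at most $s2^r$ choices. Its variables can be named from a list of $rK$ names. The first bound follows.

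For the second bound, we first count the goals $G$ of the class with $j$ atoms. Constants may depend on $r,c_0,\alpha$. Choose $J$ with $2^J\ge j$ and put $G^J=G$. For $i=J-1,\dots,0$, obtain $G^i$ from $G^{i+1}$ by deleting at most $\eta(2^i)j$ atoms, leaving components of at most $2^i$ atoms. The variable sets of the components of all the $G^i$ form a laminar family. Number the variables so that each of these sets is an interval.

Describe each atom by its skeleton, its least variable, and the offset of each variable occurrence from that least variable. Sort the atoms by least variable and write the successive differences in unary, using $O(j)$ bits. Offsets are below $r$ for atoms of $G^0$, and below $r2^{i+1}$ for atoms of $G^{i+1}\setminus G^i$. In a self-delimiting binary code, all offsets together take
$$O\Big(j+j\sum_{i\ge0}(i+1)\,c_02^{-\alpha i}\Big)=O(j)$$
bits. Including the skeletons, there are at most $(C_1s)^j$ goals up to variants.

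An injective solution with $j$ atoms is determined, up to variants, by its first projection and the set of abstracted positions. There are at most $2^{rj}$ such sets. A $\preceq$-solution is determined by its first projection and a partition of the occurrences of each variable. By Example 6, each variable occurs in at most $d=O(1)$ atoms, so there are at most $(rd)^{rj}$ choices of partitions. Summing over $j\le K$ finishes the proof. ∎

## B Proofs of Corollaries 9 and 10

If $KT(K)\le k^{1/4}$, the second term in Theorem 7 is at most $3rk^{-1/8}$. By Lemma 8, this condition holds for $K=\lfloor c\log k/\log\log k\rfloor$ when $c$ is small and $k$ is large. This proves part 1 of Corollary 9. Under the hypothesis of part 2, it holds for $K=\lfloor c\log_sk\rfloor$, and $k^{-1/8}=O((\log_sk)^{-\alpha})$. If this $K$ is zero, the claim follows from $\mathrm{err}_k\le1$.

For Corollary 10, a $\preceq$-solution pairs atoms with equal skeletons, and any two unused atoms with equal skeletons can be added to it. All inclusion-maximal solutions therefore have the same cardinality. By (V1), both a stable $G$ and an optimal $G^*$ are maximal. Hence $G^*$ minimizes the number of variables at that cardinality, and
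$$|\mathrm{vars}(G)|-|\mathrm{vars}(G^*)|=\mathrm{val}(G^*)-\mathrm{val}(G)\le\mathrm{err}_k\cdot r|G^*|\le\mathrm{err}_k\cdot rd\,|\mathrm{vars}(G^*)|.\qquad∎$$

## C Proof of Theorem 11

Let $G_1$ be a nonempty goal of the class, and let $F$ be a largest subgoal whose components have at most $k+1$ atoms. Let $G_2$ be the variable-disjoint union of a copy of $G_1$ and a copy of $F$. The optimum is $|G_1|$. Let $G$ be the solution that pairs $F$ with the separate copy of $F$.

Suppose that a larger solution $G'$ has $|G\setminus G'|\le k$. Discard atoms of $G'\setminus G$ until $|G'|=|G|+1$, so that $|G'\setminus G|\le k+1$. Under $\theta_2$, each component of $G'$ goes either into the copy of $F$ or into the copy of $G_1$. In the first case it has at most $k+1$ atoms by the choice of $F$. In the second case it is contained in $G'\setminus G$, and the same bound holds. Since $G'\theta_1$ is a variant of $G'$, it contradicts the choice of $F$.

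Thus $G$ is stable, with error $1-|F|/|G_1|$. Taking the supremum over $G_1$ gives $\mathrm{err}_k\ge\eta(k+1)$. The sequence $\mathrm{err}_k$ is non-increasing, and Corollary 9 bounds its limit from above. ∎

## D Proof of Lemma 16

Write $\partial S$ for the set of edges with exactly one end in $S$. Two conditions suffice for a frame:

- **(a)** the links lie on pairwise edge-disjoint paths of $H$;
- **(b)** for $i\ge1$, every $S\subseteq V(H_i)$ with $|S|\le L$ contains at most $2|\partial_{H_i}S|$ link vertices.

Indeed, for $i\ge1$, summing (b) over the components of $H_i-D$ with at most $L$ vertices shows that at most $4|D|$ links fail to be intact. For $i=0$, at most $|D|$ of the paths in (a) are broken, and at most $4|D|$ links have their vertex of $H_1$ in a component of $H_1-D$ with at most $L$ vertices. All other links are intact.

*Paths.* Split a path with $3(L+1)$ vertices into three equal subpaths, and take a single link. Both conditions are immediate.

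*Grids.* Let $t=\lceil\sqrt{2L}\rceil$. Split a grid with $t$ rows and $3t$ columns into three squares. Link $j$ consists of the first vertex of row $j$ in each square, so (a) holds. Let $S$ lie in one square, with $|S|\le L\le t^2/2$. If $S$ contains no full row of the square, every row meeting $S$ contains an edge of $\partial S$. Otherwise $S$ meets every column and fills at most $t/2$ of them, so $|\partial S|\ge t/2$. This proves (b). The strength is at least $1/(6t)$.

*General classes.* Put $\zeta=\eta_{\mathcal H}(\Delta L)>0$. Some connected $X\in\mathcal H$ with at most $M$ edges needs more than $\zeta|E(X)|/2$ deletions to leave components of at most $\Delta L$ edges. Otherwise, cutting in two stages would give $\zeta\le\eta_{\mathcal H}(M)+\zeta/2<\zeta$.

Put $\gamma=\zeta/4$. As long as possible, remove from $X$ a nonempty set $S$ of at most $L$ vertices that has fewer than $\gamma|S|$ edges to the remaining vertices. This cannot exhaust $X$, because $\gamma|V(X)|\le\zeta|E(X)|/2$. Let $Y$ be a component of what remains. Then $|\partial_YS|\ge\gamma|S|$ whenever $|S|\le L$.

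Let $g=\lceil1/\gamma\rceil$. From a rooted spanning tree of $Y$, repeatedly detach a lowest subtree with at least $g$ vertices. This produces disjoint connected *clusters* with between $g$ and $\Delta g$ vertices each, and leaves fewer than $g$ vertices. Form a set $Z$ by taking one vertex from each cluster, or a single arbitrary vertex if there is no cluster. With $t=|Z|$, we have $|V(Y)|\le2\Delta gt$.

Let $|S|\le L$. At most $|S|/g\le|\partial_YS|$ clusters lie inside $S$. Every other cluster meeting $S$ contains an edge of $\partial_YS$. Thus $|Z\cap S|\le2|\partial_YS|$. This also holds when there is no cluster, since a nonempty $S$ has a nonempty boundary.

Take three copies of $Y$, and for each $z\in Z$ join the three copies of $z$ by a path of length two. These triples are the links. Conditions (a) and (b) hold, and the frame has at most $(3\Delta^2g+2)t$ edges. As $g\le5/\zeta$, its strength is $\Omega_\Delta(\zeta)$. Finally, $|V(Y)|\le M+1$, and the frame can be placed on $Y$ with three vertices per vertex. ∎

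## E Proof of Lemma 18

Say that $(u,x)$ is *in place* under $\rho$ if $\rho(u,x)=(P,x)$ for a slot $P$ admitting $u$. Suppose that this holds, and that the atom of $u$ on an edge $xy$ is mapped into $G_2^\lambda$. Only one edge at $x$ has the color of $xy$, so $\rho(u,y)=(P,y)$. Hence, in a connected subgraph of $H_u$ whose atoms are all mapped, either all vertices are in place in one slot or none is in place.

We choose a code that excludes the second case for subgraphs with more than $L$ vertices. Such a subgraph would yield a *witness*, consisting of:

- an item $u$, a slot $P$, and a rooted tree in $H_u$ with $L$ edges;
- a map $\varphi$ from this tree to $H$ that preserves edges, colors and orientations, and that fixes no vertex if $P$ admits $u$;
- for each tree edge $e$, an item $u_e$ admitted by $P$ with $\varphi(e)\in E(H_{u_e})$.

The witness would moreover be *realized*, meaning that $\lambda(u,e)=\lambda(u_e,\varphi(e))$ for each tree edge $e$.

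There are at most $\nu^2$ choices for $u$, $P$, the root and its image. There are at most $\Lambda^{2L}$ trees, as each is described by a closed walk of length $2L$. The colors then determine $\varphi$. So there are at most $\nu^2(5\Lambda^2)^L$ witnesses.

Choose the code uniformly at random. The $L$ equations of a witness have distinct left-hand unknowns. None is trivial, because $(u_e,\varphi(e))=(u,e)$ would mean that $P$ admits $u$ and that $\varphi$ fixes the ends of $e$. View the equations as edges between unknowns. This graph has at least $L$ non-isolated vertices, so a spanning forest has at least $L/2$ edges. The witness is therefore realized with probability at most $q^{-L/2}$. The expected number of realized witnesses is at most
$$\nu^2(5\Lambda^2)^Lq^{-L/2}\le\nu^2q^{-L/4}<1,$$
so some code realizes none.

When $\Lambda,q$ are fixed and $L=O(\log\nu)$, the witnesses can be listed in polynomial time. Their probabilities, conditional on a partial code, can be read from the components of the equation graphs. The method of conditional expectations then finds a suitable code.

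Now let $\rho$ be given. Let $D_u$ be the set of edges of $H_u$ whose atoms are not mapped into $G_2^\lambda$, so that $\sum_u|D_u|\le\ell$. If link $j$ is intact in $H_u-D_u$, its vertices in $H_u$ are in place in a single slot $P$, and we put $\beta_j(u)=P$. Otherwise we leave $u$ unplaced. Properties 1–3 follow from Definition 15.

It remains to check that $\beta_j$ is a placement. If two items in a slot $P$ had the same kind, or if one had kind $0$, their graphs would share a vertex $z$ of link $j$. Two variables would then be mapped to $(P,z)$, contradicting injectivity. ∎

## F Proof of Proposition 19

There is $h>0$ such that, for every even $N\ge4$, some cubic graph on $N$ vertices satisfies $|\partial W|\ge h|W|$ whenever $|W|\le N/2$. This follows from [2] for large $N$, and connected cubic graphs cover the finitely many remaining cases. Take such a graph with $N=2k+2$. Splitting its bipartite double cover into three perfect matchings gives permutations $\sigma_1,\sigma_2,\sigma_3$ such that the neighbors of $v$ are the $\sigma_i(v)$.

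*The system.* For each vertex $v$, create slots $P_v,Q_v$ and an item $u_{v,i}$ of each kind $i$. Each item is admitted by exactly the two slots in its row of the following table.

| Item | Placement $\beta^-$ | Placement $\beta^+$ |
|---|---|---|
| $u_{v,0}$ | $P_v$ | $Q_v$ |
| $u_{v,i}$ for $i=1,2,3$ | $Q_v$ | $P_{\sigma_i(v)}$ |

Each slot admits four items, and both columns are total placements.

*The goals.* Put $m=\lceil15/h\rceil$ and $q=\lfloor(s-1)/(2\Lambda m)\rfloor$. For $s_0$ large, $q\ge\max(\sqrt s,(5\Lambda^2)^4)$. We may take $\nu=k^3\ge2N\cdot3(k+2)$. Then $q^L>k^{24}=\nu^8$, and Lemma 18 provides a code.

Form $G_1$ and $G_2$ from $G_1^\lambda$ and $G_2^\lambda$ in two steps. First replace each predicate by $m$ distinct copies, and each atom by the corresponding $m$ atoms. Then, for each vertex $v$ and each of the $t$ link vertices $z$ in $H_1$, add a *bonus* atom $b(V,V)$ to each goal. Here $b$ is a new predicate, $V=(u_{v,0},z)$ in $G_1$, and $V=(Q_v,z)$ in $G_2$. At most $s$ predicates are used, and each variable occurs in at most $d_0=5\Lambda m+1$ atoms.

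The renaming given by $\beta^+$ maps all of $G_1$ into $G_2$. The one given by $\beta^-$ yields a solution $G$ that covers exactly the non-bonus atoms of $G_1$. Since $|G_1|\le N(2m|E(H)|+t)$, the error of $G$ is
$$\frac{Nt}{|G_1|}\ge\frac{\mu}{2m+1}.$$

*Stability.* Let $G'$ be feasible with $|G\setminus G'|\le k$. Let $\rho$ send $X$ to $Y$ for each variable $\Phi(X,Y)$ of $G'$. Suppose that $\rho$ fails to map exactly $\ell$ atoms of $G_1^\lambda$ into $G_2^\lambda$, and that $G'$ covers $g$ bonus atoms of $G_1$. Then
$$|G'|\le|G|-m\ell+g.$$

Take the placements $\beta_j$ of Lemma 18. Let $y_j$ be the number of items that $\beta_j$ leaves unplaced, and let $W_j$ be the set of vertices $v$ for which $\beta_j$ does not put $u_{v,0}$ in $P_v$. If $G'$ keeps all the atoms of $G$ that come from $u_{v,0}$, then properties 2 and 3 give $v\notin W_j$. Hence $|W_j|\le k\le N/2$.

Consider an edge from $v\in W_j$ to $\sigma_i(v)\notin W_j$. The slot $P_{\sigma_i(v)}$ holds an item of kind $0$. If $u_{v,0}$ is placed, it is in $Q_v$, and then neither slot admitting $u_{v,i}$ is available. So one of $u_{v,0}$ and $u_{v,i}$ is unplaced. Charge the edge to that item. Each item is charged at most three times, which gives $h|W_j|\le3y_j$.

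If $G'$ covers the bonus atom of $u_{v,0}$ at link $j$, then $\rho$ sends its variable to a $Q$-slot. By property 2, $v\in W_j$. Therefore
$$g\le\sum_j|W_j|\le\frac3h\sum_jy_j\le\frac{15\ell}h\le m\ell,$$
and $|G'|\le|G|$. ∎

## G Proofs of Theorems 13 and 14

*Upper bounds.* Place a goal $G$ on a graph of $\mathcal H$, and keep only the edges used by its atoms. This subgraph has at most $|G|$ edges and degree at most $wd$. Deleting one of its edges requires deleting at most $wd$ atoms. A component with at most $K$ edges carries at most $wd(K+1)$ atoms. Thus the class of goals has profile $O(K^{-\alpha})$, uniformly in $s$, whenever the graphs of $\mathcal H$ with degree at most $wd$ do. Corollary 9 now gives the upper bound in Theorem 13.

In a proper minor-closed class, every graph with $j$ vertices has a set of $O(\sqrt j)$ vertices whose removal leaves components of at most $2j/3$ vertices [1]. For bounded treewidth, $O(1)$ vertices suffice. Write these bounds as $O(j^{1-\alpha})$, with $\alpha=1/2$ or $1$. As in [11], split recursively until all components have at most $K$ vertices. The pieces with size in $(K(3/2)^i,K(3/2)^{i+1}]$ are disjoint, so their separators contain $O(j(K(3/2)^i)^{-\alpha})$ vertices in total. Summing over $i\ge0$ gives $O(jK^{-\alpha})$. For bounded degree, after discarding isolated vertices, this gives profile $O(K^{-\alpha})$. The upper bounds in Theorem 14 follow.

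*Lower bounds.* Let $L=\lceil49\log_sk\rceil\le50\log_sk$. For Theorem 13, put $\zeta=\eta_{\mathcal H}(\Delta L)$ and distinguish two cases.

- If $\eta_{\mathcal H}(k+1)\ge\zeta/2$, write graphs of $\mathcal H$ as goals with one atom per edge. Theorem 11 gives $\mathrm{err}_k\ge\zeta/2$.
- Otherwise, apply part 3 of Lemma 16 with $M=k+1$, and then Proposition 19 with $\Lambda=\max(4,\Delta+2)$. The resulting goals lie in $\mathcal C(\mathcal H,3,d_0,s)$, and $\mathrm{err}_k=\Omega_\Delta(\zeta)$.

Since $\zeta\ge\eta_{\mathcal H}(50\Delta\log_sk)$, Theorem 13 follows.

In Theorem 14, $\mathcal H$ contains all disjoint unions of paths. If its treewidth is unbounded, it contains all planar graphs [17], and in particular all disjoint unions of grids. For $s_0$ large, the path and grid frames of Lemma 16 have at most $3(k+2)$ vertices. Proposition 19 with $\Lambda=4$ gives both lower bounds. ∎

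## H Proof of Theorem 20

We use Petrank's theorem [15, Theorem 4.4]. Consider instances of three-dimensional matching on sets $U_1,U_2,U_3$ of size $N$, with each element in at most three triples. For some $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\delta)N$ triples. We may assume that every element lies in a triple. A formula with $f$ clauses thus reduces to such an instance with $N=f^{O(1)}$, and by taking disjoint copies we may assume $N\ge f$.

*The system.* The slots are the triples. Each $x\in U_i$ is an item of kind $i$, admitted by the triples containing $x$. For each $x\in U_1$ lying in $j$ triples, add $j-1$ items of kind $0$, admitted by those same triples. There are at most $5N$ items, and each slot admits at most five. A perfect matching gives a total placement.

Conversely, suppose that a placement leaves $y_i$ items of kind $i$ unplaced, and put $y=\sum_iy_i$. Exactly $N+y_0$ slots hold no item of kind $0$. For each $i\ge1$, exactly $y_0+y_i$ of these hold no item of kind $i$. So at least $N-2y$ slots hold all three of their elements, and these slots form a matching. In a negative instance, every placement therefore has $y\ge\delta N/2$.

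*The gap.* Let $L=\lceil\log_2N\rceil$, let $\Lambda$ be as in Appendix G, and let $q=(5\Lambda^2)^4$. Take any $L$-frame with $O(L)$ vertices, degree at most $\Lambda$ and strength $\mu$. For large $N$, Lemma 18 applies with $\nu=N^2$ and produces goals in polynomial time. They use at most $s_0$ predicates, and each variable occurs in at most $5\Lambda\le d_0$ atoms.

For a positive instance, the optimum is $|G_1^\lambda|$. For a negative instance, the number $\ell$ of atoms missed by any solution satisfies $5\ell\ge t\delta N/2$. Since $|G_1^\lambda|\le5N|E(H)|$, the optimum is at most $(1-\delta\mu/50)|G_1^\lambda|$.

*The frame.* For suitable constants $c,C$, there is an $L$-frame with at most $CL$ vertices and strength at least $cL^{-\alpha}$ whose goals belong to the class. For Theorem 14, use a path or a grid. For Theorem 13, use part 3 of Lemma 16 with $M$ a sufficiently large constant multiple of $L$, which is possible because $\eta_{\mathcal H}(K)=\Theta(K^{-\alpha})$.

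We need not identify this frame. There are $2^{O(L\log L)}$ candidates with at most $CL$ vertices, degree at most $\Lambda$ and strength at least $cL^{-\alpha}$. For each, Definition 15 can be checked in time $2^{O(L)}$. For every valid frame, build the goals and run the supposed algorithm for $2^{\sqrt f}$ steps with $\varepsilon=\delta cL^{-\alpha}/100$. Accept if some run returns a feasible solution of size at least $(1-\varepsilon)|G_1^\lambda|$.

A negative instance is never accepted. For a positive instance and the right frame, the algorithm needs
$$n^{2^{o(L)}}=2^{f^{o(1)}}$$
steps, so the instance is accepted once $f$ is large. This decides 3-SAT in time $2^{O(\sqrt f)}$, contrary to ETH. ∎

## I Proof of Corollary 21

For the upper bound, represent each edge $xy$ by the two atoms $e(X,Y)$ and $e(Y,X)$. The optimum of LCG is twice the optimum for the graphs, and a solution with $j$ atoms preserves at least $j/2$ edges. The subgoals of these goals have profile $O(K^{-1/2})$ by Appendix G, so Corollary 9 applies.

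For the lower bound, take the goals of Appendix H for grid frames. Number their predicates $1,\dots,s$ and put $M=s+4$. Replace each atom $p_i(X,Y)$ by a *gadget*. This is a path $X=a_0,a_1,\dots,a_M=Y$ with new inner vertices, together with a new cycle of length $i+3$ attached at $a_1$ and a new triangle attached at $a_{M-1}$. The two resulting graphs are planar and have degree at most $20$. Their only cycles of length at most $s+3$ are the attached ones.

Suppose that an injective vertex map preserves all edges of a gadget. The cycle lengths force $a_1$ to go to the vertex $a_1'$ of a gadget for some atom $p_i(X',Y')$. They also force $a_{M-1}$ to go to the attachment vertex of a triangle. The path from $a_1$ to $a_{M-1}$ cannot leave $a_1'$ through $X'$. If it did, it would end after $M-3\ge3$ steps inside another gadget, whereas the triangle of a gadget is attached $1$ step from one end and $M-1$ steps from the other. So the path follows the gadget of $a_1'$, which forces $X\mapsto X'$ and $Y\mapsto Y'$.

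The fully preserved gadgets therefore form a solution of LCG, and every atom missed by that solution costs at least one edge. Gadgets have constant size, so the gap of Appendix H shrinks by only a constant factor. In a positive instance the first graph still embeds in the second. The argument of Appendix H now applies with $\alpha=1/2$. ∎
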